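\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathit{err}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Subsidies for Learning the Common Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an optimal litigation subsidy in the learning model of common law introduced by Hartline, Linna, Shan, and Tang. The algorithm prices a new case at twice the amount by which its ruling would have reduced the error on all earlier disputes. It never observes a court cost and knows neither the distribution of cases and costs nor the number of cases. For every joint distribution of cases and costs, its regret is asymptotically optimal including the leading constant, even among horizon-free planners that know the distribution, see all costs, and can compel appearances. A lottery makes the subsidy deterrent for every individual without changing this constant. At every finite horizon, the algorithm is within a factor of the best planner that does not grow with the horizon or the dimension. On arbitrary sequences of cases and costs it loses a factor of $\sqrt{\log T}$ in the rate, and this loss is unavoidable.
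\end{abstract}

\section{Introduction}

This paper asks how much a legal system should pay a litigant for the precedent that her case will create. We work in the model of \citet{HLST-22}. Courts learn an unknown decision rule from the cases they hear, hearings are costly, and parties settle unless a hearing is worth its cost to them. Society bears the squared error of each award and the cost of each hearing, and the regret is this loss averaged over $T$ cases. Because a ruling mostly benefits later parties, litigation without intervention stops too early and the regret does not vanish.

The main result of \citet[Theorem 5.1]{HLST-22} is that random subsidies restore learning. If awards lie in $[0,\alpha]$ and court costs are i.i.d.\ with mean $\bar c$, then their subsidy sampling algorithm has regret $O(\alpha\sqrt{\bar c/T})$. A subsidy should also not make it profitable to break the law. They prove this deterrence property when the largest cost satisfies $\cmax\le(\bar c/2)^2$.

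Their analysis assumes that the error on every case shrinks with the number of rulings, whichever cases were heard. In a body of law with several issues, a ruling on one issue may say little about another. Costs also vary with the kind of case, so the cases that are cheap to hear need not be the ones that are useful to hear. A subsidy then has to manage a selection effect of the kind emphasized by \citet{PK-84}. We allow the error to depend on which cases were heard, and we allow costs to be arbitrarily correlated with cases.

Our algorithm values a ruling in hindsight. For a new case, it computes how much a ruling would reduce the total error bound on all earlier disputes, including those that settled. It then tops up the private incentive to litigate to twice this amount. We call this the \emph{hindsight subsidy algorithm}.

Our main result (Theorem~\ref{thm:main}) is that for linear decision rules with noise level $\sigma$, this algorithm has regret at most
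\[
\big(2\sqrt2+o(1)\big)\,\sigma\sqrt{\Lambda/T},
\]
where $\Lambda$ is an explicit function of the joint distribution of cases and costs. For each distribution, no planner that is ignorant of $T$ can guarantee a smaller constant, even if it knows the distribution, sees the costs, and can compel or forbid hearings (Theorem~\ref{thm:lower}). When $T$ is known, the optimal constant is $2$, and stopping the subsidies early comes arbitrarily close to it. If the subsidies are offered by lottery, the constants stay the same and every individual is deterred, for any cost range $0<\cmin\le\cmax$.

The gain is visible even for cases without features. There $\Lambda$ is the smallest cost $c_*$ in the support of the cost distribution, so our regret is asymptotically $2\sqrt2\,\sigma\sqrt{c_*/T}$. Subsidy sampling eventually hears a case of cost $c$ at time $t$ with probability $\alpha/\sqrt{tc}$, so its court costs alone contribute about $2\alpha\,\E[\sqrt c]/\sqrt T$. The ratio between the two can be arbitrarily large.

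The same algorithm has two further guarantees. For every distribution and every finite $T$, its loss averaged over a prior on the rule is within a fixed factor of the loss of the best planner (Theorem~\ref{thm:ratio}). The factor does not depend on $T$ or the dimension. It depends on the cost range, and polynomially on the signal-to-noise ratio; we show that the latter dependence is necessary. Finally, \citet{HLST-22} ask about cases that are not identically distributed. For any fixed sequence of $n$-dimensional cases and costs with average $\bar c$, the regret is $O(\sigma\sqrt{n\bar c\log T/T})$ as $T$ grows, and this is tight up to a factor of $2.13$ (Theorems~\ref{thm:adv} and~\ref{thm:advlower}).

\paragraph{Related Works}
We know of no later improvement of the subsidy bound of \citet{HLST-22}. \citet{DSBC-25} give a different learning model of common law, in which a litigator selects cases to steer the courts. Subsidy sampling descends from \citet{ACHW-15}, who buy data at posted prices under a budget and allow costs to be correlated with the data. They prove worst-case rates for convex losses, given an estimate of a cost parameter. \citet{CK-23} minimize prediction error plus labeling cost when labels have one known price, and \citet{CGO-09} select labels on arbitrary sequences by thresholding the least-squares variance. \citet{HP-26} bid for labels in proportion to their information gain and evaluate this rule experimentally.

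Scoring an observation by the variance it removes from a reference set is a standard idea in active learning \citep{CGJ-96}, and $\Lambda$ is the value of a cost-weighted optimal design problem in the tradition of \citet{Elf-52}. \citet{PW-21} select a fixed fraction of an i.i.d.\ stream by thresholding the derivative of a design criterion, and prove convergence to an optimal design. Spending in proportion to past losses is the rent-or-buy principle \citep{KMRS-88}. Our contribution is to show that the unnormalized variance reduction on past disputes, used as a posted price, finds both the right cases and the right number of cases when costs are private.

\paragraph{Organization}
Section~\ref{s:model} defines the model. Section~\ref{s:compelled} bounds what can be achieved when appearances can be compelled. Section~\ref{s:incentivized} presents the hindsight subsidy algorithm and shows that it meets these bounds. Section~\ref{s:finite} treats finite horizons, and Section~\ref{s:arbitrary} treats arbitrary sequences.

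\section{Model}\label{s:model}

In this section, we recall the model of \citet{HLST-22} and widen its class of learning algorithms.

\paragraph{Court Information}
There is a case space $\cX$ and an unknown decision rule $f:\cX\to[0,\alpha]$. Hearing a case $x$ reveals $y=f(x)+\eta$, with independent noise $\eta\sim\mathcal N(0,\sigma^2)$. A dataset $D$ is a list of such pairs $(x,y)$.

\paragraph{Decision Learning Algorithms}
A decision learning algorithm $\cL$ turns a dataset $D$ into an award $\cL(D)(x)\in[0,\alpha]$ for each case $x$. It comes with a public error bound $\err(\cL,D,x)$, which depends on $D$ only through its cases. Fix a feature map $\phi:\cX\to\R^n$ with $\|\phi(x)\|^2\le\kappa$, and let $A(D)=I+\sum_{(x,y)\in D}\phi(x)\phi(x)^\top$.

\begin{definition}\label{def:good}
The algorithm $\cL$ is \emph{$(\tau,\phi)$-good} if, for every fixed list of cases in $D$ and every $x\in\cX$,
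\[
\E\big[(\cL(D)(x)-f(x))^2\big]\le \err(\cL,D,x)^2\le\tau^2\,\phi(x)^\top A(D)^{-1}\phi(x).
\]
If $f$ is drawn from a prior, the expectation includes this draw.
\end{definition}

\citet{HLST-22} call $\cL$ good if its error bound after $m$ rulings is $O(\sigma/\sqrt m)$, and they work with $\sigma\le\alpha$. With the trivial bound $\alpha$ for $m=0$, such an algorithm satisfies Definition~\ref{def:good} with $\phi\equiv1$ and $\tau=O(\alpha)$.

Our main example is the \emph{linear model} $f_\theta(x)=\alpha/2+\sigma\,\theta^\top\phi(x)$, in which $\kappa$ is a signal-to-noise ratio. The unit ball $\|\theta\|\le1$ contains all constant rules with values in $[0,\alpha]$ when $\phi\equiv\alpha/(2\sigma)$. It contains all affine rules from the Euclidean unit ball to $[0,\alpha]$ when $\phi(x)=\frac{\alpha}{2\sigma}(x,1)$.

\begin{lemma}\label{lem:ridge}
In the linear model, ridge regression is $(\sigma,\phi)$-good whenever $\E[\theta\theta^\top]\preceq I$. In particular, this holds for every fixed $\theta$ with $\|\theta\|\le1$.
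\end{lemma}
\begin{proof}
Let $A=A(D)$ and $\hat\theta=A^{-1}\sum_i\phi(x_i)(y_i-\alpha/2)/\sigma$. Then $\hat\theta-\theta=-A^{-1}\theta+A^{-1}\sum_i\phi(x_i)\eta_i/\sigma$. The second moment matrix of this vector is at most $A^{-2}+A^{-1}(A-I)A^{-1}=A^{-1}$. Thus the award $f_{\hat\theta}(x)$ has the required error. When $f_\theta(x)\in[0,\alpha]$, clipping the award to $[0,\alpha]$ can only reduce the error.
\end{proof}

Lower bounds are averaged over a \emph{$J$-prior} on $\theta$. By this we mean that the coordinates of $\theta$ are independent and either standard Gaussian, with $J=1$, or have density $r^{-1}\cos^2(\pi\theta_i/2r)$ on $[-r,r]$ for some $r\le1$, with $J=\pi^2/r^2$. In both cases the Fisher information matrix of the prior is $JI$, and $\E[\theta\theta^\top]\preceq I$. For small $r$, every rule in the support has $\|\theta\|\le1$ and values in $[0,\alpha]$, so an averaged lower bound also holds for the worst such rule. When a prior leaves the range $[0,\alpha]$, we drop the range restriction and do not clip.

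\paragraph{Costs, Incentives, and Selection Algorithms}
At time $t=1,\dots,T$, an individual arrives with a case $x_t$ and a private court cost $c_t\in[\cmin,\cmax]$, where $\cmin>0$. Cases and costs are independent of the rule and the noise. Let $d_t\in\{0,1\}$ indicate that the case is heard, and let $D_t$ be the dataset of cases heard up to time $t$. The award is $a_t=\cL(D_t)(x_t)$. We write
\[
z_t=\phi(x_t),\qquad A_t=A(D_t),\qquad \err_t=\err(\cL,D_{t-1},x_t).
\]

A \emph{subsidy algorithm} knows the cost range, sees the public history and $x_t$, and offers a subsidy $s_t\ge0$. As in \citet{HLST-22}, the individual goes to court if and only if $c_t\le s_t+2\,\err_t$.

We compare subsidy algorithms with \emph{informed planners}. An informed planner knows how cases and costs are distributed, sees $c_t$ on arrival, and chooses $d_t$ directly. It may choose $a_t$ as any function of what it has seen, including $y_t$ if $d_t=1$. It may randomize, and it can simulate every subsidy algorithm. An algorithm or planner is \emph{horizon-free} if it does not take $T$ as input.

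\begin{definition}
A subsidy algorithm is \emph{individually deterrent} if, for all $t$,
\[
\E\big[s_t-c_t-\cL(D_{t-1})(x_t)\ \big|\ \text{the history before time }t,\ x_t,\ c_t\big]\le0.
\]
\end{definition}
This implies the ex ante deterrent constraint of \citet{HLST-22}, which also averages over $c_t$.

\paragraph{Regret}
The total loss and the regret are
\[
L_T=\sum_{t=1}^T\E\big[(a_t-f(x_t))^2+d_tc_t\big],\qquad R_T=L_T/T.
\]
\citet{HLST-22} subtract from $L_T$ a nonnegative offline loss that stays bounded as $T$ grows. Omitting it strengthens our regret upper bounds and does not affect the limits of $\sqrt T R_T$. We denote the expected court costs and the expected information gathered up to time $t$ by
\[
C_t=\sum_{i\le t}\E[d_ic_i],\qquad N_t=\sum_{i\le t}\E[d_iz_iz_i^\top].
\]

Except in Section~\ref{s:arbitrary}, the pairs $(x_t,c_t)$ are i.i.d.\ from a joint distribution $P$. For $(x,c)\sim P$ and $z=\phi(x)$, let $\Sigma=\E[zz^\top]$ and $\bar c=\E[c]$, and let $\mu$ be the smallest eigenvalue of $\Sigma$. A \emph{weight} is a bounded measurable function $w(x,c)\ge0$. It has cost $\gamma_w=\E[wc]$ and information $M_w=\E[wzz^\top]$. When $M_w\succ0$, let $\chi_w=\tr(\Sigma M_w^{-1})$.

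\begin{definition}
For $\Sigma\succ0$, let $\Lambda=\inf\{\gamma_w\chi_w: M_w\succ0\}$.
\end{definition}

Assuming $\Sigma\succ0$ loses no generality, since we can restrict to the range of $\Sigma$. The product $\gamma_w\chi_w$ does not change when $w$ is rescaled. From $M_w\preceq\kappa\E[w]I$ and the choice $w\equiv1$, we get $0<\cmin\tr(\Sigma)/\kappa\le\Lambda\le n\bar c$.

For example, suppose the law has $n$ unrelated issues. Issue $i$ has feature $\sqrt\kappa\,e_i$, probability $p_i$, and smallest cost $c_{*,i}$ in the support of its cost distribution. Then Cauchy--Schwarz gives $\Lambda=(\sum_i\sqrt{p_ic_{*,i}})^2$. For a single issue, $\Lambda=c_*$.

\section{Compelled Court Appearances}\label{s:compelled}

In this section, we prove lower bounds for informed planners. The first lemma is the van Trees inequality \citep{GL-95} for adaptively selected cases. We include the short proof.

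\begin{lemma}\label{lem:vt}
Consider the linear model with a $J$-prior, and suppose the pairs $(x_t,c_t)$ are i.i.d.\ or deterministic. Every informed planner satisfies
\[
\E\big[(a_t-f_\theta(x_t))^2\big]\ge\sigma^2\,\E\big[z_t^\top\big((J+\kappa)I+N_{t-1}\big)^{-1}z_t\big].
\]
\end{lemma}
\begin{proof}
Assume the left side is finite, and condition on $x_t$ throughout. This does not affect the first $t-1$ rounds. Let $\nu$ be the prior density. The joint density of $\theta$ and everything the planner sees up to time $t$ depends on $\theta$ only through $\nu(\theta)\prod_{i\le t:\,d_i=1}\exp(-(y_i-f_\theta(x_i))^2/2\sigma^2)$. Its logarithmic gradient in $\theta$ is
\[
\xi=\nabla\ln\nu(\theta)+\sum_{i\le t}d_iz_i\eta_i/\sigma .
\]
Integration by parts in $\theta$ gives $\E[(a_t-f_\theta(x_t))\,\xi]=\sigma z_t$. Each $\eta_i$ is independent of $\theta$, $d_i$, $z_i$ and the earlier rounds, so the terms of $\xi$ are uncorrelated. Hence
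\[
\E[\xi\xi^\top]=JI+N_{t-1}+\E[d_t]\,z_tz_t^\top\preceq F:=(J+\kappa)I+N_{t-1}.
\]
Applying Cauchy--Schwarz to $a_t-f_\theta(x_t)$ and $z_t^\top F^{-1}\xi$ yields
\[
(\sigma z_t^\top F^{-1}z_t)^2\le\E\big[(a_t-f_\theta(x_t))^2\big]\cdot z_t^\top F^{-1}z_t .
\]
Rearranging and averaging over $x_t$ proves the lemma.
\end{proof}

The second lemma shows that $\Lambda$ limits how much accuracy a given court budget can buy.

\begin{lemma}\label{lem:price}
Suppose $\Sigma\succ0$. For every way of selecting cases and every $K>0$,
\[
\tr\big(\Sigma(KI+N_t)^{-1}\big)\ge\frac{\Lambda}{C_t+K\bar c/\mu}.
\]
\end{lemma}
\begin{proof}
Let $w(x,c)=K/\mu+\sum_{i\le t}\Pr[d_i=1\mid x_i=x,\,c_i=c]$. Then $\gamma_w=C_t+K\bar c/\mu$ and $M_w=N_t+K\Sigma/\mu\succeq KI+N_t$. So the left side is at least $\chi_w\ge\Lambda/\gamma_w$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider the linear model with any $J$-prior and any $P$ with $\Sigma\succ0$. Let $K'=(J+\kappa)\bar c/\mu$. Every informed planner has $L_T\ge2\sigma\sqrt{\Lambda T}-K'$. Every horizon-free informed planner has
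\[
\limsup_{T\to\infty}\sqrt T\,R_T\ge2\sqrt2\,\sigma\sqrt\Lambda .
\]
\end{theorem}
\begin{proof}
Let $m_t=C_t+K'$, which is nondecreasing in $t$. By Lemmas~\ref{lem:vt} and~\ref{lem:price},
\begin{equation}\label{eq:lower}
L_T+K'\ge m_T+\sum_{t=1}^T\frac{\sigma^2\Lambda}{m_t}.
\end{equation}
The right side is at least $m_T+T\sigma^2\Lambda/m_T\ge2\sigma\sqrt{\Lambda T}$, which is the first claim.

For a horizon-free planner, one sequence $(m_t)$ satisfies \eqref{eq:lower} for all $T$. Fix a large $H$. Let $p_T=T^{-1/2}-(T+1)^{-1/2}$ for $T<H$, and let $p_H=H^{-1/2}$. Then $\sum_{T=t}^Hp_T=t^{-1/2}$, and $p_T=\frac12T^{-3/2}(1+O(1/T))$ for $T<H$. Averaging \eqref{eq:lower} with these weights gives
\begin{align*}
K'+\sum_{T\le H}p_TL_T&\ge\sum_{t\le H}\Big(p_tm_t+\frac{\sigma^2\Lambda}{m_t\sqrt t}\Big)\\
&\ge2\sigma\sqrt\Lambda\sum_{t<H}\sqrt{p_t\,t^{-1/2}}=\sqrt2\,\sigma\sqrt\Lambda\,\ln H+O(1).
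\end{align*}
If $L_T\le k\sqrt T$ for all large $T$, the left side is at most $\frac k2\ln H+O(1)$. Letting $H\to\infty$ shows that $k\ge2\sqrt2\,\sigma\sqrt\Lambda$.
\end{proof}

\section{Incentivized Court Appearances}\label{s:incentivized}

In this section, we show that subsidies meet both bounds of Theorem~\ref{thm:lower} while deterring every individual.

We first define the hindsight subsidy algorithm. Let $S_t=\sum_{i\le t}z_iz_i^\top$, where the sum runs over all disputes, heard or settled. The \emph{hindsight value} of case $t$ is
\begin{equation}\label{eq:h}
h_t=\tau^2\sum_{i<t}z_i^\top\Big[A_{t-1}^{-1}-(A_{t-1}+z_tz_t^\top)^{-1}\Big]z_i
=\tau^2\,\frac{z_t^\top A_{t-1}^{-1}S_{t-1}A_{t-1}^{-1}z_t}{1+z_t^\top A_{t-1}^{-1}z_t},
\end{equation}
where the second expression follows from the Sherman--Morrison formula. It can be computed with $O(n^2)$ operations per case.

The algorithm has a multiplier $\lambda>0$ and a distribution of caps $Y\in[0,\infty]$. When case $t$ arrives, it draws an independent cap $Y_t$ and offers
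\[
s_t=\min\big\{Y_t,\ \max\{\lambda h_t-2\,\err_t,\,0\}\big\}.
\]
The response of the individual therefore satisfies
\begin{equation}\label{eq:response}
\one\big\{c_t\le\min\{\lambda h_t,Y_t\}\big\}\le d_t\le\one\big\{c_t\le\max\{\lambda h_t,2\,\err_t\}\big\}.
\end{equation}
Let $q(c)=\Pr[Y\ge c]$ and $\rho=q(\cmax)$. We always require $\rho>0$. The cap is needed only for deterrence, and $Y\equiv\infty$ gives a deterministic algorithm with $\rho=1$. The \emph{lottery cap} equals $\cmax$ with probability $\rho=\cmin/\cmax$ and equals $0$ otherwise.

\begin{theorem}\label{thm:main}
Let $\cL$ be $(\tau,\phi)$-good, and fix any cap distribution with $\rho>0$ and any $P$ with $\Sigma\succ0$.
\begin{enumerate}
\item With $\lambda=2$, the hindsight subsidy algorithm is horizon-free and satisfies
\[
\limsup_{T\to\infty}\sqrt T\,R_T\le2\sqrt2\,\tau\sqrt\Lambda .
\]
\item If $T$ is known, using a fixed $\lambda\ge1$ and offering no subsidy after time $\lfloor T/\lambda\rfloor$ gives
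\[
\limsup_{T\to\infty}\sqrt T\,R_T\le(2+1/\lambda)\,\tau\sqrt\Lambda .
\]
\item With the lottery cap, both algorithms are individually deterrent.
\end{enumerate}
\end{theorem}

In the linear model, Lemma~\ref{lem:ridge} gives $\tau=\sigma$, and the bounds hold uniformly over $\|\theta\|\le1$. They then match Theorem~\ref{thm:lower}.

The proof relates the error on new cases to the error on past disputes. We write
\[
v_t=\tau^2z_t^\top A_{t-1}^{-1}z_t,\qquad V_T=\sum_{t\le T}\E[v_t],\qquad \Psi_t=\tau^2\tr(A_t^{-1}S_t).
\]
Let $W_T=\sum_{t\le T}c_t\one\{c_t\le2\,\err_t\}$ be the cost of the suits that need no subsidy, and let $\Gamma_T=n\ln(1+\kappa T/n)$. The first lemma charges court costs to errors.

\begin{lemma}\label{lem:account}
For i.i.d.\ or deterministic cases and costs, the following hold.
\begin{enumerate}
\item[(a)] $L_T\le V_T+C_T$.
\item[(b)] $\sum_{t\le T}d_th_t\le\sum_{t\le T}v_t-\Psi_T$, and $C_T\le\lambda(V_T-\E\Psi_T)+\E W_T$.
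\item[(c)] $W_T\le\frac4{\cmin}\sum_{t\le T}d_tv_t$, and $\sum_{t\le T}d_tv_t\le(1+\kappa)\tau^2\Gamma_T$.
\end{enumerate}
Parts (a) and (c) remain true if subsidies stop at a fixed time.
\end{lemma}
\begin{proof}
(a) The cases, costs and caps determine every $d_t$, and they are independent of the rule and the noise. We condition on them, apply Definition~\ref{def:good}, and use $A_t\succeq A_{t-1}$.

(b) By \eqref{eq:h}, $\Psi_t=\Psi_{t-1}-d_th_t+\tau^2z_t^\top A_t^{-1}z_t\le\Psi_{t-1}-d_th_t+v_t$. Summing gives the first claim. The second follows from the upper bound in \eqref{eq:response}.

(c) If $c_t\le2\,\err_t$, then $d_t=1$ and $\cmin c_t\le c_t^2\le4v_t$. For the second claim we use the standard determinant argument. If $d_t=1$, then $v_t\le(1+\kappa)\tau^2z_t^\top A_t^{-1}z_t$ by Sherman--Morrison, and
\begin{equation}\label{eq:logdet}
z_t^\top A_t^{-1}z_t=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}}.
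\end{equation}
The sum telescopes to $\ln\det A_T\le n\ln(\tr(A_T)/n)\le\Gamma_T$.
\end{proof}

Since $s_t\le\lambda h_t$, part (b) also bounds the expected total of subsidies paid by $\lambda V_T$.

For i.i.d.\ arrivals, define
\[
\Phi(A)=\tau^2\tr(\Sigma A^{-1}),\qquad u_t=\E[\Phi(A_t)]=\E[v_{t+1}],\qquad \hat u_t=\E[\Psi_t]/t .
\]
The algorithm selects cases that fit the past disputes, so the past error $\hat u_t$ might understate the future error $u_t$. The next lemma bounds the gap in terms of $\Phi(I+t\Sigma)$, an error level that remains even if every case is heard.

\begin{lemma}\label{lem:gen}
For all $t\ge1$, $\ \big|\sqrt{u_t}-\sqrt{\hat u_t}\big|\le\sqrt{(\kappa+2)\,\Phi(I+t\Sigma)}$.
\end{lemma}
\begin{proof}
We have $tu_t=\tau^2\E\|A_t^{-1/2}(t\Sigma)^{1/2}\|_F^2$ and $t\hat u_t=\tau^2\E\|A_t^{-1/2}S_t^{1/2}\|_F^2$. Since $A_t\succeq I$, the triangle inequality gives
\[
t\big(\sqrt{u_t}-\sqrt{\hat u_t}\big)^2\le\tau^2\,\E\big\|(t\Sigma)^{1/2}-S_t^{1/2}\big\|_F^2
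=\tau^2\sum_i\E\sum_j\Big(\sqrt{\zeta_i}-\sqrt{\zeta'_j}\Big)^2\langle g_i,g'_j\rangle^2 .
\]
Here $(\zeta_i,g_i)$ and $(\zeta'_j,g'_j)$ are the eigenvalues and orthonormal eigenvectors of $t\Sigma$ and $S_t$.

We bound the $i$-th term in two ways. Using $(\sqrt\zeta-\sqrt{\zeta'})^2\le\zeta+\zeta'$, it is at most $\zeta_i+\E[g_i^\top S_tg_i]=2\zeta_i$. If $\zeta_i>0$, then using $(\sqrt\zeta-\sqrt{\zeta'})^2\le(\zeta-\zeta')^2/\zeta$ and the independence of the cases, it is at most
\[
\frac{\E\|(S_t-t\Sigma)g_i\|^2}{\zeta_i}\le\frac{t\,\E\|zz^\top g_i\|^2}{\zeta_i}\le\kappa .
\]
Averaging the two bounds with weights $1/(1+\zeta_i)$ and $\zeta_i/(1+\zeta_i)$ gives $(\kappa+2)\zeta_i/(1+\zeta_i)$. Finally, $\tau^2\sum_i\zeta_i/(1+\zeta_i)=t\,\Phi(I+t\Sigma)$.
\end{proof}

Call a weight \emph{admissible} if $w(x,c)\le q(c)$. The third lemma shows that when the past error is large compared with what an admissible weight achieves, the next round removes much of it.

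\begin{lemma}\label{lem:drift}
For every admissible $w$, every $t\ge1$ and every $b>0$,
\[
(2b-1)\,\hat u_t\le\E[d_{t+1}h_{t+1}]+\frac{\gamma_w}{\lambda}+b^2\beta_t\,\Phi(I+tM_w),
\]
where $\beta_t=1+\kappa$. If $\mu>0$, the bound also holds with $\beta_t=1+\kappa^2u_t/(\tau\mu)^2$.
\end{lemma}
\begin{proof}
Let $\E_t$ denote expectation given the first $t$ rounds. Drop the subscript from the variables of round $t+1$, and write $A=A_t$, $B=I+tM_w$ and $\omega=1+\kappa\|A^{-1}\|$. By \eqref{eq:response} and the independence of the cap,
\[
\E_t[dh]\ge\E_t\big[q(c)\,h\,\one\{c\le\lambda h\}\big]\ge\E_t\big[w\,(h-c/\lambda)\big]
\ge\frac{\tau^2}{\omega}\tr\big(S_tA^{-1}M_wA^{-1}\big)-\frac{\gamma_w}\lambda .
\]
The last step holds because the denominator in \eqref{eq:h} is at most $\omega$.

Expanding $(A^{-1}-b\omega B^{-1})B(A^{-1}-b\omega B^{-1})\succeq0$ and using $A^{-2}\preceq\omega A^{-1}$, we get
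\[
tA^{-1}M_wA^{-1}=A^{-1}BA^{-1}-A^{-2}\succeq(2b-1)\,\omega A^{-1}-b^2\omega^2B^{-1}.
\]
Let $Z=\tau^2\tr(B^{-1}S_t)/t$. Combining the two displays and taking expectations,
\[
\E[dh]\ge(2b-1)\,\hat u_t-b^2\,\E[\omega Z]-\gamma_w/\lambda .
\]
Since $B$ is deterministic, $\E Z=\Phi(B)$. The first value of $\beta_t$ follows from $\omega\le1+\kappa$. The second follows from $Z\le\tau^2\kappa\|B^{-1}\|\le\kappa\Phi(B)/\mu$ and $\E\|A^{-1}\|\le u_t/(\tau^2\mu)$.
\end{proof}

Together, the three lemmas let us compare the algorithm with a different weight in each round.

\begin{lemma}\label{lem:oracle}
Let $K=15(1+\kappa)$. For all admissible weights $w_0,\dots,w_{T-1}$,
\begin{equation}\label{eq:oracle}
V_T\le\sum_{t=0}^{T-1}\Big(\frac{\gamma_{w_t}}\lambda+K\,\Phi(I+tM_{w_t})\Big).
\end{equation}
In particular, for every admissible $w$ with $M_w\succ0$,
\begin{equation}\label{eq:explicit}
V_T\le4\tau\sqrt{K\gamma_w\chi_wT/\lambda}+K\tau^2\big(\kappa+\chi_w\ln(eT)\big).
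\end{equation}
\end{lemma}
\begin{proof}
Let $t\ge1$. Since $M_{w_t}\preceq\Sigma$, Lemma~\ref{lem:gen} gives $2u_t\le4\hat u_t+8(1+\kappa)\Phi(I+tM_{w_t})$. Lemma~\ref{lem:drift} with $b=5/2$ then yields
\[
2u_t\le\E[d_{t+1}h_{t+1}]+\gamma_{w_t}/\lambda+K\,\Phi(I+tM_{w_t}).
\]
This also holds for $t=0$, because $u_0=\Phi(I)$. Sum over $t<T$. The left sides add up to $2V_T$, and the first terms on the right add up to at most $V_T$ by Lemma~\ref{lem:account}(b). This proves \eqref{eq:oracle}.

For \eqref{eq:explicit}, take $w_0=0$ and $w_t=\epsilon_tw$, where $\epsilon_t=\min\{1,\tau\sqrt{K\lambda\chi_w/(\gamma_wt)}\}$. The term $t=0$ is at most $K\tau^2\kappa$. For $t\ge1$ we have $\Phi(I+tM_{w_t})\le\tau^2\chi_w/(\epsilon_tt)$, so the $t$-th term is at most $2\tau\sqrt{K\gamma_w\chi_w/(\lambda t)}+K\tau^2\chi_w/t$. Summing proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
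We analyze the horizon-free algorithm with an arbitrary multiplier $\lambda$. Constants in this proof may depend on everything except $t$, $T$ and $f$.

We begin with a rough bound. Applying \eqref{eq:explicit} to $w\equiv\rho$ gives $V_T=O(\sqrt T)$. Since $u_t$ is nonincreasing, $u_t=O(t^{-1/2})$. Hence we may use Lemma~\ref{lem:drift} with $\beta_t=1+o(1)$. Also $\Phi(I+t\Sigma)\le\tau^2n/t$, so Lemma~\ref{lem:gen} gives
\begin{equation}\label{eq:close}
|u_t-\hat u_t|=O(t^{-3/4}).
\end{equation}

Next we bound the error sharply. Fix a weight $w$ with $M_w\succ0$, and rescale it so that $w\le\rho$. It is then admissible. Apply Lemma~\ref{lem:drift} with $b=\sqrt{\gamma_wt/(\lambda\tau^2\chi_w)}$ and the bound $\Phi(I+tM_w)\le\tau^2\chi_w/t$. For large $t$,
\[
\hat u_t\le\frac{(2+o(1))\gamma_w/\lambda+\E[d_{t+1}h_{t+1}]}{2b-1}
=(1+o(1))\,\tau\sqrt{\frac{\gamma_w\chi_w}{\lambda t}}+O(t^{-1/2})\,\E[d_{t+1}h_{t+1}].
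\]
Splitting the sum at $t_0=\lceil\sqrt T\rceil$ and using Lemma~\ref{lem:account}(b),
\[
\sum_{t=1}^{T-1}t^{-1/2}\,\E[d_{t+1}h_{t+1}]\le V_{t_0}+t_0^{-1/2}V_T=O(T^{1/4}).
\]
With \eqref{eq:close}, this shows $\limsup V_T/\sqrt T\le2\tau\sqrt{\gamma_w\chi_w/\lambda}$. The algorithm does not depend on $w$, so we may take the infimum over $w$. Writing $G=\tau\sqrt{\lambda\Lambda T}$, we obtain
\begin{equation}\label{eq:V}
\lambda V_T\le(2+o(1))\,G .
\end{equation}

We now determine the court costs. By Lemma~\ref{lem:account}(c), $W_T=O(\ln T)$. By \eqref{eq:close}, $\E\Psi_T=Tu_T+O(T^{1/4})$. So Lemma~\ref{lem:account}(b) and \eqref{eq:V} give
\[
(C_T+\bar c/\mu)+\lambda Tu_T\le(2+o(1))\,G .
\]
The function $\Phi$ is convex on positive definite matrices, so $u_T\ge\Phi(\E A_T)=\Phi(I+N_T)$. Lemma~\ref{lem:price} then gives
\[
(C_T+\bar c/\mu)\cdot\lambda Tu_T\ge G^2 .
\]
Two nonnegative numbers with sum at most $(2+o(1))G$ and product at least $G^2$ are both $(1+o(1))G$. Therefore
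\begin{equation}\label{eq:C}
C_T=(1+o(1))\,\tau\sqrt{\lambda\Lambda T},\qquad u_T=(1+o(1))\,\tau\sqrt{\Lambda/(\lambda T)}.
\end{equation}

By Lemma~\ref{lem:account}(a), \eqref{eq:V} and \eqref{eq:C}, we have $L_T\le(2/\sqrt\lambda+\sqrt\lambda+o(1))\,\tau\sqrt{\Lambda T}$. Setting $\lambda=2$ proves the first claim.

For the second claim, let $T_0=\lfloor T/\lambda\rfloor$. Each case after $T_0$ has expected squared error at most $u_{T_0}$, and its court cost is counted in $W_T$. Applying \eqref{eq:V} and \eqref{eq:C} at time $T_0$,
\[
L_T\le V_{T_0}+C_{T_0}+(T-T_0)\,u_{T_0}+\E W_T
\le\Big(\frac2\lambda+1+\Big(1-\frac1\lambda\Big)+o(1)\Big)\tau\sqrt{\Lambda T}.
\]

For the third claim, note that $s_t\le Y_t$, and that $Y_t$ is independent of the history, $x_t$ and $c_t$. The lottery cap has $\E Y_t=\cmin\le c_t$, and awards are nonnegative.
\end{proof}

\section{Finite-Horizon Guarantee}\label{s:finite}

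In this section, we prove bounds that hold at every horizon. We first check that our analysis contains the subsidy theorem of \citet{HLST-22} over its whole parameter range. It also allows the mean cost to be replaced by the mean of any lower tail of the costs.

\begin{corollary}\label{cor:source}
Suppose $\cL$ is good in the sense of \citet{HLST-22}, and the costs are i.i.d.\ and independent of the cases. With $\lambda=2$, simultaneously for all $c'$ with $\Pr[c\le c']>0$,
\[
L_T=O\bigg(\alpha\sqrt{\E[c\mid c\le c']\,T}+\frac{\alpha^2\ln(eT)}{\E[q(c)\one\{c\le c'\}]}+\frac{\alpha^2}{\cmin}\bigg).
\]
In particular, take the cap $Y\le\cmax$ with $q(c)=\min\{1,c^{-1/2}\}$ on $(0,\cmax]$. If $1\le\alpha\le T^{1/6}$ and $\cmin\ge\alpha^3/\sqrt{\bar cT}$, then $R_T=O(\alpha\sqrt{\bar c/T})$. If $\cmax\le(\bar c/2)^2$, the ex ante deterrent constraint holds.
\end{corollary}
\begin{proof}
Here $\phi\equiv1$, $\kappa=1$ and $\tau=O(\alpha)$. For weights that depend only on $c$, Lemma~\ref{lem:oracle} uses only that the pairs $(z_t,c_t)$ are identically distributed and independent of the past. So the cases themselves may be arbitrary.

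Take $w=q(c)\one\{c\le c'\}$, so that $\chi_w=1/\E[w]$. Since $q$ is nonincreasing, $\gamma_w\chi_w\le\E[c\mid c\le c']$. Lemma~\ref{lem:account} gives $L_T\le3V_T+\E W_T$, and \eqref{eq:explicit} bounds $V_T$ by the first two terms. If the $m$-th ruling is counted in $W_T$, its cost is at most $2\tau/\sqrt m$, which forces $m\le4\tau^2/\cmin^2$. Summing over these $m$ gives $W_T\le8\tau^2/\cmin$.

For the stated cap, take $c'=\cmax$. By Jensen's inequality, $\E[q(c)]\ge\E[(1+c)^{-1/2}]\ge1/(1+\sqrt{\bar c})$. From $\bar c\ge\cmin\ge\alpha^3/\sqrt{\bar cT}$ we get $\alpha\le\sqrt{\bar c}\,T^{1/6}$. So the second term is at most $2\alpha\sqrt{\bar c}\,T^{1/6}\ln(eT)$, and the third is at most $\sqrt{\bar cT}/\alpha$. Both are $O(\alpha\sqrt{\bar cT})$. Finally, $\E Y=\int_0^{\cmax}q\le2\sqrt{\cmax}$, which is at most $\bar c$ when $\cmax\le(\bar c/2)^2$.
\end{proof}

We next compare the algorithm with the best informed planner for the given distribution and horizon. The comparison holds even if the dimension exceeds $T$, or if the cheap cases are too rare to matter before time $T$.

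\begin{theorem}\label{thm:ratio}
Consider the linear model with a $J$-prior, ridge regression, and $\lambda=2$. For every $n$, $P$ and $T$, and every informed planner with total loss $L_T^*$,
\[
L_T\le\frac{45}{\rho}\Big(3+\frac4{\cmin}\Big)(1+\kappa)(J+\kappa)\,L_T^* .
\]
\end{theorem}
\begin{proof}
Mark the quantities of the planner with a star. For real $s\in[0,T)$, let $F(s)=\Phi(I+N^*_{\lfloor s\rfloor})$, which is nonincreasing in $s$. By Lemma~\ref{lem:vt}, with $\tau=\sigma$ and $J\ge1$,
\begin{equation}\label{eq:planner}
L_T^*\ge C_T^*+\frac1{J+\kappa}\int_0^TF(s)\,ds .
\end{equation}

The planner knows $T$ and may spend most of its budget early. We therefore compare our time $t$ with its time $\sqrt{tT}$. Let $w_0=0$. For $1\le t<T$, let $j=\lfloor\sqrt{tT}\rfloor$, so that $t\le j<T$, and define the admissible weight
\[
w_t(x,c)=\frac\rho j\sum_{i\le j}\Pr[d_i^*=1\mid x_i=x,\,c_i=c].
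\]
Then $\gamma_{w_t}\le C_T^*/j\le2C_T^*/\sqrt{tT}$, so $\sum_t\gamma_{w_t}\le4C_T^*$. Also $I+tM_{w_t}\succeq(\rho t/j)(I+N_j^*)$, and
\[
j/t\le\sqrt{T/t}\le2\big(\sqrt{tT}-\sqrt{(t-1)T}\big).
\]
Since $F$ is nonincreasing,
\[
\Phi(I+tM_{w_t})\le\frac{j}{\rho t}F(\sqrt{tT})\le\frac2\rho\int_{\sqrt{(t-1)T}}^{\sqrt{tT}}F(s)\,ds .
\]
For $t=0$ we have $\Phi(I)=\int_0^1F(s)\,ds$. Substituting into \eqref{eq:oracle} and using \eqref{eq:planner},
\[
V_T\le2C_T^*+\frac{45(1+\kappa)}\rho\int_0^TF(s)\,ds\le\frac{45}\rho(1+\kappa)(J+\kappa)\,L_T^* .
\]
Lemma~\ref{lem:account} gives $L_T\le(3+4/\cmin)V_T$, which completes the proof.
\end{proof}

\begin{remark}
The factor does not depend on the dimension for the Gaussian prior ($J=1$) or for the prior on $[-1,1]^n$ ($J=\pi^2$). The bound $L_T\le(3+4/\cmin)V_T$ also holds for each fixed $\|\theta\|\le1$, and $V_T$ does not depend on $\theta$. Taking $r=n^{-1/2}$ therefore gives the same comparison between worst-case losses over the unit ball, with $J=\pi^2n$.
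\end{remark}

A polynomial dependence on the signal-to-noise ratio cannot be avoided. When rulings are very precise, two cases may be valuable only as a pair, and finding a cheap pair by posted prices is expensive.

\begin{theorem}\label{thm:kappa}
For every even $k\ge4$, there is a linear model with the Gaussian prior, $\kappa=k^2+k$, $\cmin\ge1$ and $T=k^3$, in which every subsidy algorithm has, for some $P$, a loss $\Omega(\sqrt\kappa)$ times that of the best informed planner.
\end{theorem}
\begin{proof}
Let $\sigma=1$ and use coordinates $0,\dots,k$. A common case has feature $ke_0$ and probability $1-1/k$. For each $i\in\{1,\dots,k\}$ there is a pair of rare cases with features $ke_i\pm\sqrt k\,e_0$, each of probability $1/(2k^2)$. Cheap cases cost $k^4$ and expensive cases cost $k^5$. In $P_0$, independent fair coins choose one cheap member of each pair, and all other cases are expensive. The distribution $P_i$ differs from $P_0$ only in that both members of pair $i$ are cheap.

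A planner that knows $P_i$ hears each member of pair $i$ once. This costs $2k^4$ and takes at most $4k^2$ rounds in expectation. The award $\alpha/2$ has mean squared error at most $\kappa\le2k^2$, and the planner uses it during this wait and on all rare cases. The difference of the two rulings estimates $\theta_0$ with variance $1/(2k)$, so later common cases have error $k/2$. The total loss is $O(k^4)$.

Now fix a subsidy algorithm. Say that it \emph{probes} a pair when a member of that pair arrives and $s_t+2\,\err_t\ge k^4$. Run it on $P_0$, and stop the run just before it probes a $(k/2+1)$-th distinct pair. Let $X$ be the loss up to the stop, or up to $T$ if there is no stop. Under the natural coupling, the runs on $P_0$ and $P_i$ agree until pair $i$ is probed. Hence the loss on $P_i$, averaged over $i$ and the coins, is at least $\E X/2$. It remains to show that $\E X=\Omega(k^5)$.

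Let $p_1$ be the probability that the run is stopped. Let $p_2$ be the probability that it is not stopped and an expensive case is heard, and let $p_3=1-p_1-p_2$. Given the past, the first probe of a pair meets its cheap member with probability $1/2$. So $\E X\ge\frac12k^4\cdot\frac k2\,p_1$. Clearly $\E X\ge k^5p_2$ as well.

Finally, given the coins and the transcript up to time $t$, the posterior of $\theta$ is Gaussian with covariance $A_t^{-1}$. There is a vector $g$ with $g_0=1$ and $g_i=\pm k^{-1/2}$ that is orthogonal to all cheap features. While only cheap cases have been heard, $g^\top A_tg=2$, and so $e_0^\top A_t^{-1}e_0\ge1/2$ by Cauchy--Schwarz. Any award on a common case then has conditional mean squared error at least $k^2/2$. Thus $\E X\ge\frac12k^2T(p_3-1/k)$. One of $p_1,p_2,p_3$ is at least $1/3$, so $\E X=\Omega(k^5)$.
\end{proof}

\section{Arbitrary Case Sequences}\label{s:arbitrary}

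In this section, we drop all distributional assumptions and leave the algorithm unchanged. The cases and costs form an arbitrary sequence, fixed in advance and unknown to the algorithm. New kinds of disputes may appear at any time, and they may be the most expensive ones to hear.

\begin{theorem}\label{thm:adv}
Let $\cL$ be $(\tau,\phi)$-good and let $\lambda=2$. On every fixed sequence of cases and costs,
\[
L_T\le\frac{3\tau}{\sqrt2}\sqrt{\Gamma_T\sum_{t\le T}c_t}
+\Gamma_T\bigg(\frac{3\cmax}2+(1+\kappa)\tau^2\Big(3+\frac3\rho+\frac4{\cmin}\Big)\bigg),
\]
where $\Gamma_T=n\ln(1+\kappa T/n)$. With the lottery cap, the algorithm is individually deterrent.
\end{theorem}
\begin{proof}
First consider the rounds with $c_t\le2h_t$. By \eqref{eq:response}, each of them leads to a hearing with conditional probability at least $\rho$. By Lemma~\ref{lem:account}(c), they contribute at most $\rho^{-1}\E\sum_td_tv_t\le(1+\kappa)\tau^2\Gamma_T/\rho$ to $V_T$.

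For the other rounds, let $\ell_t=z_t^\top(I+S_t)^{-1}z_t$. The argument of \eqref{eq:logdet}, applied to $I+S_t$, gives $\sum_t\ell_t\le\Gamma_T$. Write $A=A_{t-1}$, $z=z_t$, $v=v_t/\tau^2$ and $h=h_t/\tau^2$. By Cauchy--Schwarz and \eqref{eq:h},
\[
v^2\le\ell_t\cdot z^\top A^{-1}(I+S_{t-1}+zz^\top)A^{-1}z\le\ell_t\big(v+(1+v)h+v^2\big)\le\ell_th+v\,\ell_t(h+1+\kappa).
\]
Hence $v\le\sqrt{\ell_th}+\ell_t(h+1+\kappa)$. When $2h_t<c_t$, this gives
\[
v_t\le\tau\sqrt{\ell_tc_t/2}+\ell_t\big(\cmax/2+(1+\kappa)\tau^2\big).
\]
By Cauchy--Schwarz again, these rounds contribute at most $\tau\sqrt{\Gamma_T\sum_tc_t/2}+\Gamma_T(\cmax/2+(1+\kappa)\tau^2)$ to $V_T$.

The bound now follows from $L_T\le3V_T+\E W_T$ and Lemma~\ref{lem:account}(c). The proof of deterrence in Theorem~\ref{thm:main} made no distributional assumption.
\end{proof}

In the linear model with all costs equal to $c$, this bound is $(3/\sqrt2+o(1))\,\sigma\sqrt{cnT\ln T}$. The logarithm is necessary. If the stakes of an issue keep doubling, the old precedents are repeatedly too imprecise, and the issue must be litigated again.

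\begin{theorem}\label{thm:advlower}
Consider the linear model on the unit ball of $\R^n$ with $\phi(x)=\sqrt\kappa\,x$ and any $J$-prior, and let all costs equal $c$. For all sufficiently large $T$, there is a sequence of cases on which every informed planner, even one that knows the sequence, has $L_T\ge\sigma\sqrt{cnT\ln T}$.
\end{theorem}
\begin{proof}
Let $K=\lfloor\ln T/\ln16\rfloor$ and $m=\lfloor T/(nK)\rfloor$. For each $i\le n$, and for $k=1,\dots,K$ in increasing order, present a block of $m$ copies of the case $2^{k-K}e_i$. Fill the remaining rounds with the case $0$. Let $b_{ik}$ be the expected number of hearings in block $(i,k)$.

Every $N_t$ is diagonal. So by Lemma~\ref{lem:vt}, each case in block $(i,k)$ has mean squared error at least $\sigma^2/Q_{ik}$, where
\[
Q_{ik}=\frac{J+\kappa}\kappa\,4^{K-k}+\sum_{j\le k}4^{j-k}\,b_{ij}.
\]
Since $4^K\le\sqrt T$, summing the geometric series gives $\sum_{i,k}Q_{ik}\le\frac43\sum_{i,k}b_{ik}+O(\sqrt T)$. The court costs are $c\sum_{i,k}b_{ik}$, so
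\[
L_T\ge\sum_{i,k}\Big(\frac{3c}4\,Q_{ik}+\frac{m\sigma^2}{Q_{ik}}\Big)-O(\sqrt T)\ge nK\sigma\sqrt{3cm}-O(\sqrt T).
\]
The right side equals $(\sqrt{3/\ln16}-o(1))\,\sigma\sqrt{cnT\ln T}$, and $3>\ln16$.
\end{proof}

\section{Conclusion}

In this paper, we priced precedent by the error it would have removed from past disputes. This price needs only a record of the disputes that have arisen and the cases that have been heard. With it, a legal system that sees no costs and deters every individual attains the same leading regret constant as a planner that knows the distribution and can compel appearances. The same price is competitive at every horizon and has the optimal rate on arbitrary sequences.

Some questions remain. The exact constants are asymptotic for each fixed distribution. At finite horizons, with the Gaussian prior, $\cmin\ge1$ and no deterrent constraint, the best competitive ratio lies between the orders $\sqrt\kappa$ and $(1+\kappa)^2$. The lottery multiplies our bound on this ratio by $\cmax/\cmin$, and we do not know how much of that factor deterrence requires. It would also be interesting to let the arriving cases respond to the content of earlier rulings.

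\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2015)]{ACHW-15}
J.~Abernethy, Y.~Chen, C.-J. Ho, and B.~Waggoner.
Low-cost learning via active data procurement.
In \emph{ACM Conference on Economics and Computation}, 2015. arXiv:1502.05774.

\bibitem[Cai and Kandasamy(2023)]{CK-23}
T.~Cai and K.~Kandasamy.
Active cost-aware labeling of streaming data.
arXiv:2304.06808, 2023.

\bibitem[Cesa-Bianchi et~al.(2009)]{CGO-09}
N.~Cesa-Bianchi, C.~Gentile, and F.~Orabona.
Robust bounds for classification via selective sampling.
In \emph{International Conference on Machine Learning}, 2009.

\bibitem[Cohn et~al.(1996)]{CGJ-96}
D.~A. Cohn, Z.~Ghahramani, and M.~I. Jordan.
Active learning with statistical models.
\emph{Journal of Artificial Intelligence Research}, 4:129--145, 1996.

\bibitem[Dutz et~al.(2025)]{DSBC-25}
M.~Dutz, H.~Shao, A.~Blum, and A.~Cohen.
A machine learning theory perspective on strategic litigation.
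arXiv:2506.03411, 2025.

\bibitem[Elfving(1952)]{Elf-52}
G.~Elfving.
Optimum allocation in linear regression theory.
\emph{Annals of Mathematical Statistics}, 23(2):255--262, 1952.

\bibitem[Gill and Levit(1995)]{GL-95}
R.~D. Gill and B.~Y. Levit.
Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound.
\emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Hartline et~al.(2022)]{HLST-22}
J.~D. Hartline, D.~W. Linna~Jr., L.~Shan, and A.~Tang.
Algorithmic learning foundations for common law.
In \emph{ACM Symposium on Computer Science and Law}, 2022.

\bibitem[Huang and Pinson(2026)]{HP-26}
X.~Huang and P.~Pinson.
QueryMarket: Cost-aware online active learning in data markets.
arXiv:2606.17805, 2026.

\bibitem[Karlin et~al.(1988)]{KMRS-88}
A.~R. Karlin, M.~S. Manasse, L.~Rudolph, and D.~D. Sleator.
Competitive snoopy caching.
\emph{Algorithmica}, 3:79--119, 1988.

\bibitem[Priest and Klein(1984)]{PK-84}
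G.~L. Priest and B.~Klein.
The selection of disputes for litigation.
\emph{Journal of Legal Studies}, 13(1):1--55, 1984.

\bibitem[Pronzato and Wang(2021)]{PW-21}
L.~Pronzato and H.~Wang.
Sequential online subsampling for thinning experimental designs.
\emph{Journal of Statistical Planning and Inference}, 212:169--193, 2021. arXiv:2004.00792.

\end{thebibliography}

\end{document}
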